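# Estimating Asset Pricing Factors from a Panel of Published Anomalies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anomalies are published because their sample means are large, and estimators of priced factors rely on those same means. We show that the covariances among published anomalies can undo this selection, without unpublished strategies or post-publication data. Candidates are independent draws from a model with a fixed number of weak latent factors, bounded loadings of unknown distribution, and Gaussian residuals of known variance, with $N/T\to c$. Publication may depend on the candidates' $t$-statistics in any unknown way, provided the published $t$-statistics have a nonatomic limit distribution and bounded average size. Under exact factor pricing we construct a portfolio that matches the factor exposures of the stochastic discount factor (SDF) up to $O_p(N^{-1/2})$, even if every factor is too weak for PCA. It yields backtests free of selection bias. We then allow mean-zero alphas independent of the loadings. If they are not Gaussian, and the factor part of expected returns takes infinitely many values, we consistently estimate the risk premia, the distribution of alphas, and the distribution of $t$-statistics among all candidates. With Gaussian alphas the direction of the SDF is still recovered, but its scale is not identified.

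## 1. Introduction

### Motivation

Lettau and Pelger (2017, 2020) ask which of the hundreds of published factors matter for expected returns. Their risk-premium PCA (RP-PCA) adds a weight $\gamma$ on the sample mean to the usual principal component objective. The mean can reveal weak factors that the covariance matrix misses.

Their theory takes the test assets as given. A panel of anomalies, however, consists of the survivors of a search for high sample means. We know neither how many strategies were tried nor how the survivors were chosen. For weak factors, the resulting bias in the means is of the same order as the signal.

Can true risk premia be learned from such a panel? The means are contaminated by selection. The loadings cannot be estimated consistently, and the factors may be invisible to PCA. We show that the answer is nevertheless yes.

### Contribution of this paper

We work with independent candidates, Gaussian residuals, and selection on $t$-statistics only (Assumption 1). The selection rule, the loading distribution and the number of factors are unknown.

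- **Root-$N$ estimation.** Under exact pricing with weak factors, we estimate the SDF exposures at rate $N^{-1/2}$. If the premium is nonzero, we also obtain a confidence interval for the average luck in a random subset of the published anomalies (Theorem 1). No threshold on factor strength is needed.
- **Backtests.** In the same model, we estimate the future Sharpe ratios of portfolios formed from the $t$-statistics and the returns outside a reserved block of dates (Theorem 2).
- **No first-order loss.** With Gaussian factors and known parameter bounds, one rule asymptotically matches every investor who knows all distributions but omits an arbitrarily small fixed fraction of the return history (Theorem 3). This rule is not claimed to be computationally efficient.
- **Mispricing.** Suppose alphas have mean zero and are independent of the loadings, and the factor part of expected returns takes infinitely many values. Then risk, mispricing and luck can be separated if the alphas are not Gaussian. In the Gaussian case they cannot in general be separated (Theorem 5).

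Theorem 4 treats strong factors. All results are pointwise in the unknown distributions.

### Literature

*Publication bias.* Harvey, Liu and Zhu (2016) and Chen and Zimmermann (2020) fit parametric models of the unobserved tests. Chen (2025) stresses that such models can be weakly identified. McLean and Pontiff (2016) use later returns, and Jensen, Kelly and Pedersen (2023) use correlations within a parametric hierarchical prior. The closest nonparametric result is due to Andrews and Kasy (2019). They need replication studies, or standard errors that vary independently of true effects. Our panel has neither.

*Weak factors.* Onatski (2012) establishes the detection threshold of PCA. Anatolyev and Mikusheva (2022) and Giglio, Xiu and Zhang (2025) estimate risk premia with weak factors. Da, Nagel and Xiu (2024) study learning about random alphas. These papers do not treat an unknown selection of the observed assets on their means.

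*Methods.* Several ingredients are borrowed.

- With observed regressors, pairwise conditioning removes selection on the outcome (Kalbfleisch 1978; Liang and Qin 2000).
- Zhang et al. (2016) obtain identification under such selection from non-Gaussian additive noise. Lemma 3 is a version of their principle.
- Our exponential loss resembles that of Vuffray et al. (2016), with the measurement error correction of Nakamura (1990).
- The random test functions follow Bierens (1990).
- Theorem 3 uses the mixture argument of Yang and Barron (1999).

Here the regressors are not observed. The main step, Lemma 2, shows that the selected panel itself supplies a noisy measurement of every combination of loadings needed for pricing, however weak the factors are.

### Agenda

Section 2 presents the model and the objective function, and Section 3 an illustration. Sections 4 and 5 cover weak and strong factors. Section 6 adds mispricing and Section 7 concludes. Longer proofs are in the Appendix.

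## 2. The Model

### Factor model with selection

Candidate $j=1,2,\dots$ has excess returns
$$X_{tj}=T^{-1/2}(\alpha_j+\lambda_j^\top F_t)+e_{tj},\qquad t=1,\dots,T,$$
with $K\ge0$ latent factors. Writing $\bar F$ for the factor sample mean, its $t$-statistic is
$$Y_j=T^{-1/2}\sum_tX_{tj}=\alpha_j+\lambda_j^\top\bar F+\varepsilon_j .$$
We call $\varepsilon_j\sim N(0,1)$ its *luck*. *Exact pricing* means $\alpha\equiv0$. Only the returns of $N$ published candidates are observed. We relabel them $i=1,\dots,N$.

**Assumption 1: Candidates and selection.**

1. The pairs $(\lambda_j,\alpha_j)$ are i.i.d. with law $P\otimes G$. The law $P$ has bounded support and a nonsingular covariance matrix. The law $G$ has mean zero and finite variance.
2. The $e_{tj}$ are i.i.d. $N(0,1)$. The factors, the pairs and the residuals are independent.
3. The published set is any measurable function of $(Y_j)_{j\ge1}$ and independent randomization.
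4. $N/T\to c\in(0,\infty)$. The empirical distribution of the published $Y_i$ converges weakly in probability to a fixed nonatomic law $\nu$, and $N^{-1}\sum_i|Y_i|=O_p(1)$.

Part 3 allows hurdles, hurdles that change with earlier results, and rankings among many trials. It excludes selection on sample covariances.

Let $k$ be the density of $\alpha+\varepsilon$, and define the probability law
$$P_{b,y}(d\lambda)\propto k(y-b^\top\lambda)\,P(d\lambda).$$

**Lemma 1: What selection leaves intact.** *Condition on $F$, all $t$-statistics and the published set. The published assets are then independent, and $\lambda_i\sim P_{\bar F,Y_i}$. Let $U$ be a $T\times d$ matrix with orthonormal columns orthogonal to $\mathbf 1$, computed from the conditioning variables and other assets. Then, given those assets,*
$$U^\top X_i=A\lambda_i+\xi_i,\qquad A=U^\top F/\sqrt T,$$
*where $\xi_i\sim N(0,I_d)$ is independent of $\lambda_i$.*

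*Proof.* Given $F$, the candidates are independent. They remain so given all $t$-statistics, each with its own posterior law. The published set adds no information. Finally, demeaned Gaussian residuals are independent of $(\lambda_i,\alpha_i,\varepsilon_i)$, and $U^\top\mathbf 1=0$ removes $\alpha_i$. ∎

### Pairwise objective function

Under exact pricing, $P_{b,y}$ is an exponential family in $y$, so
$$\frac{d}{dy}E[\lambda\mid Y=y]=\operatorname{Var}(\lambda\mid Y=y)\,b .$$
The premium is thus encoded in how loadings change with the $t$-statistic. Selection does not affect this relation.

To use it, take two assets and put $D=(y_1-y_2)/2$. The measure
$$e^{-Db^\top(\lambda_1-\lambda_2)}P_{b,y_1}(d\lambda_1)P_{b,y_2}(d\lambda_2)$$
is symmetric in $(\lambda_1,\lambda_2)$. Hence
$$E\big[(\lambda_1-\lambda_2)\,e^{-Db^\top(\lambda_1-\lambda_2)}\mid y_1,y_2\big]=0. \tag{1}$$

Suppose a group $I_0$ of $n$ assets has measurements $W_i=A\lambda_i+s\xi_i$, with $s$ known and $A$ unknown. With $D_{ij}=(Y_i-Y_j)/2$, define
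$$\ell_{ij}(\beta)=(1-D_{ij}^2)_+\exp\big\{-D_{ij}\,\beta^\top(W_i-W_j)-s^2D_{ij}^2|\beta|^2\big\}.$$
Let $\hat L$ be the average of $\ell_{ij}$ over pairs in $I_0$. Our estimator is
$$\hat\beta\in\arg\min_{|\beta|\le(\log N)^{1/4}}\hat L(\beta). \tag{2}$$

The last term in the exponent cancels the measurement error in expectation, so the expected objective is convex. By (1), it is minimized when $A^\top\beta=\bar F$. The difficulty is to find measurements for which $\bar F$ lies in the row space of $A$, at least up to $O_p(N^{-1/2})$.

## 3. Illustration

Suppose there are no factors and no alphas, and a candidate is published when $Y>2$. Then $q=E[Y^2\mid Y>2]\approx5.75$.

As $\gamma\to\infty$, the first RP-PCA portfolio becomes proportional to the vector of sample means. Its in-sample Sharpe ratio tends to $\sqrt{cq}$, which is about $1.38$ per period for $c=1/3$.

Splitting the sample does not remove the bias. The two half-sample means are $\bar X\pm\Delta$, where $\Delta\sim N(0,I/T)$ is independent of $\bar X$. A portfolio proportional to the first-half mean therefore has a second-half Sharpe ratio tending to
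$$\sqrt c\,(q-1)/\sqrt{q+1}\approx1.05 .$$
The true Sharpe ratio is zero. The backtest of Theorem 2 reports zero in this example, with probability tending to one.

## 4. Weak Factor Model

**Assumption 2: Weak factor model.** $\bar F=\mu+O_p(T^{-1/2})$. On every fixed fractional interval of dates, the sample covariance matrix of $F$ is $I_K+O_p(T^{-1/2})$. Future factor returns have mean $\mu$ and covariance $I_K$.

The identity covariance is a normalization. The factors may be deterministic, non-Gaussian or serially dependent in the sample.

Let $\Lambda$ have rows $\lambda_i^\top/\sqrt T$. Then $\Lambda^\top\Lambda$ is bounded, and its eigenvalues may all lie below the PCA threshold $\sqrt c$. Under exact pricing, future returns have mean and covariance
$$\mu_X=\Lambda\mu,\qquad \Sigma_X=I+\Lambda\Lambda^\top,$$
and the SDF is $1-\mu^\top(F-\mu)$.

### Estimator

Fix disjoint blocks of consecutive dates $H,B_0,B_1,\dots$, each a fixed positive fraction of the sample. Split the assets at random into groups $I_0,I_1,\dots$, also of fixed positive fractions. Write $\hat\Sigma_B$ for the sample covariance matrix of returns on block $B$.

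For a matrix $V$ of portfolio weights, let $R$ contain their returns on $B$, demeaned within $B$. Put $U=R(R^\top R)^{-1/2}$, extended by zeros outside $B$. We call $W_i=U^\top X_i$ the *measurement of asset $i$ by $V$ on $B$*.

**Step 1.** For $j=1,2,\dots$, measure the assets in $I_j$ by $V_{j-1}=(v_1,\dots,v_{j-1})$ on $B_j$. The measurement is empty when $j=1$. Form the portfolio
$$v_j(i)=|I_j|^{-1/2}\cos\big(\omega_j^\top(\arctan Y_i,W_i)+\phi_j\big)\,\mathbf 1\{i\in I_j\}.$$
Here $\omega_j$ is standard Gaussian in $\mathbb R^j$ and $\phi_j$ is uniform on $[0,2\pi]$. They are drawn independently, once for all $N$.

Stop when the smallest eigenvalue of $V_j^\top(\hat\Sigma_{B_{j+1}}-I)V_j$ is at most $N^{-1/4}$. Keep the first $d=j-1$ portfolios and call them $V$.

**Step 2.** Measure the assets in $I_0$ by $V$ on $B_0$, so that $W_i=A_N\lambda_i+\xi_i$. Compute (2) with $s=1$, and set
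$$\hat v=v(\hat\beta),\qquad v(\beta)=|B_0|\,T^{-1/2}\,V(R^\top R)^{-1/2}\beta .$$
If $d=0$, set $\hat v=0$.

The results below hold for almost every draw of the $(\omega_j,\phi_j)$.

**Lemma 2: Detection of priced weak factors.** *Under Assumptions 1 and 2, for any $G$, there is a subspace $\mathcal S\subset\mathbb R^K$ with the following properties. Let $\Pi$ be the orthogonal projection on $\mathcal S$ and $\Pi^\perp=I-\Pi$.*

1. *$\mu\in\mathcal S$, and $E[\Pi^\perp\lambda\mid\Pi\lambda]=0$ under $P_{\mu,y}$ for every $y$.*
2. *With probability tending to one, $d=\dim\mathcal S$.*
3. *$A_N$ converges in probability to a matrix $A$ with row space $\mathcal S$, and $A_N\Pi^\perp=O_p(N^{-1/2})$.*
4. *Uniformly in $\beta$, $|v(\beta)|=O_p(1)|\beta|$ and $\Lambda^\top v(\beta)=A_N^\top\beta+O_p(N^{-1/2})|\beta|$.*

Step 1 may miss some factors, but those it misses carry no premium.

### Main results

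Define
$$\hat h_i=\frac1{n-1}\sum_{j\ne i}\nabla\ell_{ij}(\hat\beta),\qquad \hat\eta=2\,[\nabla^2\hat L(\hat\beta)]^{-1}\bar W,$$
$$\hat\sigma^2=|\hat\beta|^2-\frac2n\sum_i\hat\eta^\top\frac{\partial\hat h_i}{\partial W_i}\hat\beta+\frac1n\sum_i(\hat\eta^\top\hat h_i)^2 .$$
Sums and the averages $\bar W,\bar Y,\bar\varepsilon$ run over $I_0$. The derivative in $W_i$ holds $\hat\beta$ fixed.

**Theorem 1: The SDF under unknown selection.** *Let Assumptions 1 and 2 hold with exact pricing.*

*(a) $|\hat v|=O_p(1)$ and $\Lambda^\top\hat v=\mu+O_p(N^{-1/2})$. Consequently*
$$\big|(\Sigma_X-I)\hat v-\mu_X\big|=O_p(N^{-1/2}).$$

*(b) If $\mu\ne0$, then*
$$\sqrt n\,\big(\bar Y-\hat\beta^\top\bar W-\bar\varepsilon\big)/\hat\sigma\ \xrightarrow{D}\ N(0,1).$$

Part (a) expresses true expected returns as systematic covariances with one known portfolio. Its rate is the rate at which $\mu$ is estimated from directly observed i.i.d. factors. Part (b) gives a confidence interval for the publication bias $\bar\varepsilon$.

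Covariances on the unused block $H$ are not distorted by selection. They can therefore replace a fresh sample of returns. Define
$$SR(w)=\frac{w^\top\mu_X}{\sqrt{w^\top\Sigma_Xw}},\qquad \widehat{SR}(w)=\frac{w^\top(\hat\Sigma_H-I)\hat v}{\sqrt{w^\top\hat\Sigma_Hw}} .$$

**Theorem 2: Backtests without selection bias.** *Let Assumptions 1 and 2 hold with exact pricing. Let $w_1,\dots,w_J$ be nonzero portfolios computed in any way from the published $t$-statistics and the returns outside $H$. If $\log J=o(N)$, then*
$$\max_{l\le J}\big|\widehat{SR}(w_l)-SR(w_l)\big|=O_p\Big(\sqrt{\log(2J)/N}\Big).$$

For example, one can compute RP-PCA from the full-sample means and the covariances outside $H$. Theorem 2 then selects $\gamma$ and the number of factors from a grid, and estimates the Sharpe ratio of the selected portfolio.

The next result compares with all rules. Let $CE(w)=w^\top\mu_X-\frac12w^\top\Sigma_Xw$ be the certainty equivalent.

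**Theorem 3: The cost of not knowing the selection rule.** *Let Assumption 1 hold with exact pricing and i.i.d. $N(\mu,I_K)$ factors. Suppose a common upper bound $\rho$ on $K$, $|\lambda|$ and $|\mu|$ is known. For every $\delta\in(0,1)$ there is a randomized rule $\hat w$, using only the published panel, $\rho$ and $\delta$, such that*
$$\liminf_{N\to\infty}\Big\{E\,CE(\hat w)-\sup_wE\,CE(w)\Big\}\ge0 .$$
*The supremum is over all rules that use the $t$-statistics of all candidates and the published returns in the first $(1-\delta)T$ periods. These rules may depend on $P$, $\mu$ and the selection rule.*

## 5. Strong Factor Model

**Assumption 3: Strong factor model.** The factor path is fixed and $\bar F\to\mu$. Its sample covariance matrix on $B_0$, divided by $T$, converges to $I_K$.

The rescaled factors $F_t/\sqrt T$ now have unit variance and loadings of order one. Their means are of order $T^{-1/2}$, which keeps the $t$-statistics of order one.

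Let $X^{(1)}$ contain the returns of $I_1$ on $B_0$, demeaned within the block. Let $U$ contain the eigenvectors of $X^{(1)}X^{(1)\top}/(NT)$ with eigenvalues above $N^{-1/4}$. Use $W_i=T^{-1/2}U^\top X_i$ and $s=T^{-1/2}$ in (2).

**Theorem 4: Strong factors.** *Under Assumptions 1 and 3 with exact pricing,*
$$\frac1n\sum_{i\in I_0}\big(Y_i-\hat\beta^\top W_i-\varepsilon_i\big)^2=O_p(N^{-1}).$$

Luck is now recovered anomaly by anomaly, in mean square. The theorem does not remove the sampling error in $\bar F$ itself, which is present with or without selection.

## 6. Extension: Mispricing

We now let $G$ be unknown, and keep the measurements $W_i$ of Section 4 or 5.

A parameter $\vartheta=(\beta,Q,G')$ consists of a vector, a law $Q$ for $x=A\lambda$, and a law $G'$ for alpha. Let $k_{G'}$ be the convolution of $G'$ with the standard normal density. The implied conditional characteristic function of $W$ is
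$$c_\vartheta(\omega\mid y)=e^{-s^2|\omega|^2/2}\,\frac{\int e^{\mathrm i\omega^\top x}k_{G'}(y-\beta^\top x)\,Q(dx)}{\int k_{G'}(y-\beta^\top x)\,Q(dx)} .$$
Let $\mathcal D_N(\vartheta)$ be the $L^2$ norm, under the standard Gaussian law of $(\omega_0,\omega)$, of
$$\frac1n\sum_{i\in I_0}e^{\mathrm i\omega_0Y_i}\big(e^{\mathrm i\omega^\top W_i}-c_\vartheta(\omega\mid Y_i)\big).$$

Let $\Theta_r$ be the set of parameters with $|\beta|\le r$, with $Q$ supported in the ball of radius $r$, and with $G'$ of mean zero and variance at most $r$. Choose the smallest integer $r$ for which $\min_{\Theta_r}\mathcal D_N\le N^{-1/4}$. Let $(\check\beta,\check Q,\check G)$ be a minimizer over that set.

Write $p$ for the density of $\mu^\top\lambda+\alpha+\varepsilon$ among all candidates. Its estimate $\check p$ is the density of $\check\beta^\top x+\alpha+\varepsilon$ under $\check Q\otimes\check G$.

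**Theorem 5: Separating risk, mispricing and luck.** *Let Assumption 1 hold.*

*(a) Let Assumption 2 or 3 hold. Suppose $G$ is neither Gaussian nor a point mass, and the law of $\mu^\top\lambda$ has infinite support. Then, in probability, $\check G\to G$ weakly and $(\check p,\check p')\to(p,p')$ uniformly. Under Assumption 2, also $\Lambda^\top v(\check\beta)\to\mu$ in probability.*

*(b) Let Assumption 2 hold with $G=N(0,\tau^2)$, $\tau\ge0$. Then the estimator of Section 4 satisfies*
$$\Lambda^\top\hat v=\frac{\mu}{1+\tau^2}+O_p(N^{-1/2}).$$

*(c) In case (b), suppose the factor path is fixed with $\bar F=\mu$, and candidates are published independently with probability $\pi(Y)$ until there are $N$. For every $\tilde\tau>\tau$, there is a model satisfying Assumptions 1 and 2, with alphas $N(0,\tilde\tau^2)$ and premium $\mu(1+\tilde\tau^2)/(1+\tau^2)$, whose published panel has exactly the same distribution.*

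In case (a), Tweedie's formula gives the limiting expected luck at $t$-statistic $y$ as $-p'(y)/p(y)$. We estimate it consistently on bounded intervals.

If candidates are published independently with probability $\pi(Y)$, then $\nu(dy)\propto\pi(y)p(y)\,dy$. Hence $N^{-1}\sum_i\mathbf 1\{a<Y_i\le a'\}/\check p(Y_i)$ estimates $\int_a^{a'}\pi$, up to a constant common to all bounded intervals. The selection rule itself is thus identified up to scale.

The condition on $G$ holds whenever some, but not all, candidates have zero alpha. It fails for a Gaussian prior.

## 7. Conclusion

Selection on $t$-statistics changes their distribution, but not the distribution of loadings at a given $t$-statistic. Under exact pricing, that conditional distribution determines the risk premium. The panel supplies enough information about it for root-$N$ estimation, even below the PCA threshold. Under the conditions of Theorem 5(a), it also separates mispricing from luck.

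We have not treated selection on covariances, correlated or non-Gaussian residuals, or strong and weak latent factors in the same panel. Theorem 5(a) gives no rate. The sample splitting was chosen to make the theory exact, and we make no claim about its finite-sample efficiency.

## Appendix

Write $b=\bar F$. Except in the proofs of Theorems 3 and 5(c), we condition as in Lemma 1, and also on the random groups. Convergence in probability is handled by passing to almost surely convergent subsequences. In each fixed group, the empirical distribution of $Y$ tends to $\nu$.

The *limit law* has $Y\sim\nu$, $\lambda\mid Y\sim P_{\mu,Y}$, and an independent standard Gaussian $\xi$.

The density $k$ is positive and extends to an entire function. Put $g=k'/k$. Since $g(z)=E[\alpha-z\mid\alpha+\varepsilon=z]$, two applications of Jensen's inequality give
$$e^{g(z)^2/2}\le\frac1{\sqrt{2\pi}\,k(z)}\le e^{(z^2+\operatorname{Var}\alpha)/2}.$$
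So $g$ grows at most linearly. Because $\lambda$ is bounded, it follows that for bounded $b,b'$,
$$\|P_{b,y}-P_{b',y}\|_{TV}\le C(1+|y|)\,|b-b'|. \tag{3}$$

### Proof of Lemma 2

*Measurements.* Suppose $V$ is bounded and does not depend on the demeaned residuals in block $B$. Put $a=\Lambda^\top V$. Assumption 2 and Gaussian second-moment bounds give
$$\frac{R^\top R}{|B|}=a^\top a+V^\top V+O_p(N^{-1/2}),\qquad \frac{R^\top F_B}{|B|}=a^\top+O_p(N^{-1/2}). \tag{4}$$
If $V^\top V$ is bounded below, the measurement matrix is therefore
$$A_N=(|B|/T)^{1/2}\,(R^\top R/|B|)^{-1/2}\big(a^\top+O_p(N^{-1/2})\big). \tag{5}$$
These formulas apply at each stage, because demeaned residuals in different blocks are independent.

*Closed subspaces.* Call a subspace, with projection $\Pi$, *closed* if $E[\Pi^\perp\lambda\mid\Pi\lambda,Y]=0$ under the limit law. We show that every closed subspace has property 1.

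For almost every value $u$ of $\Pi\lambda$, the function
$$\Phi_u(y)=\int\Pi^\perp\lambda\;k(y-\mu^\top\lambda)\,P(d\lambda\mid\Pi\lambda=u)$$
vanishes $\nu$-almost everywhere. It is real analytic and $\nu$ is nonatomic, so it vanishes for every $y$.

Integrating $\Phi_u(y)$ over $\mathbb R$ gives $E_P[\Pi^\perp\lambda\mid u]=0$. Integrating $y\,\mu^\top\Phi_u(y)$ then gives $E_P[(\mu^\top\Pi^\perp\lambda)^2\mid u]=0$. As $P$ has nonsingular covariance, $\Pi^\perp\mu=0$.

*Each stage adds a direction until the span is closed.* Run Step 1 without stopping. By induction, using Lemma 1, (5) and the law of large numbers, the measurement matrix at stage $j$ converges to some $A^{(j)}$, and
$$\Lambda^\top v_j\to a_j=c_j\,E\big[\lambda\cos\big(\omega_j^\top(\arctan Y,A^{(j)}\lambda+\xi)+\phi_j\big)\big],\qquad c_j>0 .$$
The portfolios have disjoint supports. For almost every $\phi_j$, the norm $|v_j|$ has a positive limit. So $V_j^\top V_j$ is bounded below, and $A^{(j)}$ has row space $\mathcal S_{j-1}=\operatorname{span}(a_1,\dots,a_{j-1})$.

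Let $\Pi_{j-1}$ project on this span, and consider
$$\omega\mapsto E\big[\Pi_{j-1}^\perp\lambda\,\exp\{\mathrm i\omega^\top(\arctan Y,A^{(j)}\lambda)\}\big].$$
This function is real analytic because all the variables are bounded. By uniqueness of Fourier transforms, it vanishes identically exactly when $\mathcal S_{j-1}$ is closed. Including $\xi$ only multiplies it by a positive function of $\omega$.

Thus $a_j\in\mathcal S_{j-1}$ if that span is closed. Otherwise $a_j\notin\mathcal S_{j-1}$ for almost every $(\omega_j,\phi_j)$. Since $\mathbb R^K$ is closed, a first closed span $\mathcal S$ is reached after $d_0=\dim\mathcal S\le K$ stages.

*Rates.* Let $\Pi$ project on $\mathcal S$. We claim that $\Pi^\perp\Lambda^\top v_j=O_p(N^{-1/2})$ for $j\le d_0+1$.

Suppose this holds before stage $j$. By (5), the measurement matrix at stage $j$ satisfies $A_N\Pi^\perp=O_p(N^{-1/2})$. Given the earlier groups, $\Pi^\perp\Lambda^\top v_j$ is a bounded multiple of an average of independent bounded terms. It therefore differs from its conditional mean by $O_p(N^{-1/2})$.

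By property 1, that mean would be zero if $(A_N,b)$ were replaced by $(A_N\Pi,\mu)$. By (3), the Lipschitz property of the cosine and Assumption 1(4), this replacement changes the mean by $O_p(N^{-1/2})$. The claim follows.

*Stopping.* By (4), the matrix in the stopping rule is $a^\top a+O_p(N^{-1/2})$, with $a=\Lambda^\top V_j$. Its smallest eigenvalue has a positive limit for $j\le d_0$. For $j=d_0+1$ it is $O_p(N^{-1/2})$, because $\Pi a$ has rank at most $d_0$. This proves property 2. Applying (4) and (5) on $B_0$ gives properties 3 and 4. ∎

### Proof of Theorem 1

If $\mathcal S=\{0\}$, then $\mu=0$, and $\hat v=0$ with probability tending to one. Suppose otherwise.

Let $\beta_N$ solve $\Pi A_N^\top\beta_N=\Pi b$. Lemma 2 gives
$$b=A_N^\top\beta_N+r_N,\qquad r_N\in\mathcal S^\perp,\qquad r_N=O_p(N^{-1/2}), \tag{6}$$
and $\beta_N\to\beta_0$, where $A^\top\beta_0=\mu$. From now on, condition also on the assets outside $I_0$.

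*Consistency.* Put $\Delta_{ij}=\lambda_i-\lambda_j$. Integrating out the measurement errors gives
$$E\,\ell_{ij}(\beta)=(1-D_{ij}^2)_+\,E\exp\{-D_{ij}\beta^\top A_N\Delta_{ij}\}.$$
So $L_N=E\hat L$ is convex. Together with its derivatives, it converges locally uniformly to the corresponding expectation $L$ for two independent draws from the limit law.

By (1), $\nabla L(\beta_0)=0$. The Hessian is
$$\mathcal H=\nabla^2L(\beta_0)=E\big[(1-D^2)_+D^2\,A\Delta\Delta^\top A^\top e^{-D\mu^\top\Delta}\big].$$
It is positive definite for three reasons: $A$ has full row rank, each $P_{\mu,y}$ is equivalent to $P$, and $0<|D|<1$ has positive probability.

On $|\beta|\le(\log N)^{1/4}+1$, each derivative of $\ell_{ij}$ of fixed order has second moment at most $e^{C\sqrt{\log N}}$. Terms from disjoint pairs are independent. The same derivative of $\hat L$ therefore has variance at most $N^{-1+o(1)}$.

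The Sobolev inequality on unit balls now shows that $\hat L-L_N$ and its first two derivatives tend to zero uniformly over the domain in (2). By convexity, $L_N$ exceeds $L_N(\beta_0)$ by a fixed positive amount outside any neighborhood of $\beta_0$, for large $N$. Hence $\hat\beta\to\beta_0$.

*Bias of the gradient.* By (6), $\nabla L_N(\beta_N)=\Gamma_N(r_N)$, where $\Gamma_N(r)$ is the average over pairs of
$$-(1-D_{ij}^2)_+D_{ij}\,A_NE\big[\Delta_{ij}e^{-D_{ij}(b-r)^\top\Delta_{ij}}\big].$$
By (1), $\Gamma_N(0)=0$. As $N\to\infty$ and $r\to0$, the Jacobian of $\Gamma_N$ tends to
$$-E\big[(1-D^2)_+D^2\,A\Delta\Delta^\top e^{-D\mu^\top\Delta}\big].$$
This matrix annihilates $\mathcal S^\perp$. Indeed, $A\Delta$ and $\mu^\top\Delta$ depend only on $\Pi\lambda_1$ and $\Pi\lambda_2$. Given these and the two $t$-statistics, $\Pi^\perp\Delta$ has mean zero. Therefore $\nabla L_N(\beta_N)=o_p(N^{-1/2})$.

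*Part (a).* The gradient $\nabla\hat L(\beta_N)$ has variance $O(1/n)$. A Taylor expansion gives
$$\hat\beta-\beta_N=-\mathcal H^{-1}\nabla\hat L(\beta_N)+o_p(N^{-1/2})=O_p(N^{-1/2}). \tag{7}$$
Combine this with (6) and Lemma 2(4). The last assertion follows because $\|\Lambda\|$ is bounded.

*Part (b).* Let $h(y,w)$ be the expectation of $\nabla\ell_{12}(\beta_0)$ when the first asset is fixed at $(y,w)$ and the second follows the limit law. By (1), $E[h(Y,W)\mid Y]=0$.

Apply Hoeffding's decomposition for independent observations to $\nabla\hat L(\beta_N)$. The degenerate part has variance $O(n^{-2})$. The first-order kernels converge locally uniformly to $h$ and are bounded by $Ce^{C|w|}$. With $h_i=h(Y_i,W_i)$, we obtain
$$\nabla\hat L(\beta_N)=\frac2n\sum_i(h_i-Eh_i)+o_p(n^{-1/2}).$$

Next, $\bar Y-\bar\varepsilon=b^\top\bar\lambda$, so (6) gives
$$\hat\beta^\top\bar W-(\bar Y-\bar\varepsilon)=(\hat\beta-\beta_N)^\top\bar W+\beta_N^\top\bar\xi-r_N^\top\bar\lambda .$$
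The last term is $o_p(n^{-1/2})$, because $\Pi^\perp\bar\lambda\to0$. With $\eta=2\mathcal H^{-1}EW$, the right side is therefore
$$\frac1n\sum_i\big\{\beta_0^\top\xi_i-\eta^\top(h_i-Eh_i)\big\}+o_p(n^{-1/2}).$$
The summands are independent and centered, with bounded fourth moments. Lyapunov's theorem gives a normal limit with variance
$$\sigma^2=E\big(\beta_0^\top\xi-\eta^\top h(Y,W)\big)^2 .$$

If $\sigma=0$, then $\mu^\top\lambda=\beta_0^\top W-\beta_0^\top\xi$ would be a function of $(Y,W)$. This is impossible for $\mu\ne0$, since the law of $\lambda$ given $(Y,W)$ is equivalent to $P$.

Finally, Gaussian integration by parts gives
$$\sigma^2=|\beta_0|^2-2E\big[\eta^\top(\partial_wh)\beta_0\big]+E(\eta^\top h)^2 .$$
The sample terms in $\hat\sigma^2$ are averages over pairs or triples of assets. Their kernels are smooth in $\beta$ and have bounded moments near $\beta_0$. Chebyshev's inequality and $\hat\beta\to\beta_0$ give $\hat\sigma^2\to\sigma^2$. ∎

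### Proof of Theorem 2

Normalize $|w_l|=1$. Condition on everything except the demeaned residuals in $H$. This fixes $\hat v$ and all the $w_l$.

For unit vectors $u,w$, the difference $u^\top(\hat\Sigma_H-\Sigma_X)w$ consists, up to $O(1/T)$, of three parts:

- a factor term that is $O_p(T^{-1/2})$ uniformly in $u,w$;
- Gaussian cross terms with variance $O_p(1/T)$;
- a centered average of products of jointly Gaussian variables of unit variance.

Apply Gaussian and Bernstein tail bounds to the pairs $(w_l,w_l)$ and, if $\hat v\ne0$, to $(w_l,\hat v/|\hat v|)$. A union bound gives errors $O_p(\sqrt{\log(2J)/N})$. Theorem 1(a) and $w_l^\top\Sigma_Xw_l\ge1$ finish the proof. ∎

### Proof of Theorem 3

Place all the blocks in the first $(1-\delta)T$ periods.

Apply Gram–Schmidt to $\mathbf 1$ followed by the coordinate vectors of $\mathbb R^T$. This transforms the published panel into its $t$-statistics and contrasts $Z_1,\dots,Z_{T-1}\in\mathbb R^N$. Given $\Lambda$, $\bar F$, all $t$-statistics and the published set, the contrasts are i.i.d. $N(0,\Sigma_X)$.

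Let $\mathcal G_t$ be generated by $\bar F$, all $t$-statistics, the published set, the groups and $Z_1,\dots,Z_t$. It contains the first $t$ published return vectors.

*A mixture forecast.* Pad the loadings with zeros to dimension $\lfloor\rho\rfloor$. Consider step functions $y\mapsto\tilde P_y$ with rational breakpoints, whose values are laws with finitely many rational atoms and weights in the ball of radius $\rho$. This family is countable.

Each member defines a law for the contrasts, by drawing the loadings independently from $\tilde P_{Y_i}$. Let $\mathbb Q$ be a mixture of these laws with fixed positive weights.

Fix $\epsilon>0$. By continuity of $P_{b,y}$ and tightness of the $Y_i$, one member admits couplings with $E\sum_i|\lambda_i-\tilde\lambda_i|^2\le\epsilon N$ for all large $N$. Use the same factor contrasts in both models. By convexity of the Kullback–Leibler divergence and the formula for a Gaussian shift, the expected divergence of the true law of the contrasts from $\mathbb Q$ is at most $\epsilon N/2+O(1)$. It is therefore $o(N)$.

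Draw $t$ uniformly from the integers in $[(1-\delta)T,\,T-2]$. By the chain rule, the expected divergence between the two predictive laws of $Z_{t+1}$ tends to zero.

Both laws are mixtures of centered Gaussians with covariance between $I$ and a constant multiple of $I$. Let $C=E[\Sigma_X\mid\mathcal G_t]$ and $\hat C$ be their covariance matrices. For a unit vector $w$, Cauchy–Schwarz bounds $|w^\top(C-\hat C)w|$ by a constant times their Hellinger distance, and hence by a constant times the square root of the divergence. Thus $\|\hat C-C\|\to0$ in probability.

*The portfolio.* Put $m=E[\Lambda\mu\mid\mathcal G_t]$. The best $\mathcal G_t$-measurable portfolio is $w^*=C^{-1}m$, and it is at least as good as every competing rule. Since $w^\top m\le|\mu|\sqrt{w^\top Cw}$ for all $w$, we have $|w^*|\le\rho$.

The portfolio $\hat v$ is $\mathcal G_t$-measurable, and
$$m-(C-I)\hat v=E\big[\Lambda(\mu-\Lambda^\top\hat v)\mid\mathcal G_t\big].$$
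On each event $\{|\hat v|\le L\}$ this tends to zero in $L^1$, by Theorem 1(a) and bounded convergence. Hence
$$w^*=(I-\hat C^{-1})\hat v+o_p(1).$$

Let $\hat w$ be the projection of $(I-\hat C^{-1})\hat v$ on the ball of radius $\rho$. Its expected loss relative to $w^*$ is $\frac12E(\hat w-w^*)^\top C(\hat w-w^*)$. This tends to zero by bounded convergence. ∎

### Proof of Theorem 4

The signal part of $X^{(1)}$ has $K$ singular values of order $\sqrt{NT}$. The noise has operator norm $O_p(\sqrt N)$. By the Weyl and Davis–Kahan inequalities, $U$ has $K$ columns with probability tending to one, and its span approaches that of the demeaned factors.

Thus $W_i=A_N\lambda_i+T^{-1/2}\xi_i$, where all singular values of $A_N=U^\top F/T$ have the same positive limit. The estimators are equivariant under rotations of $W$, so we may take $A_N$ to converge to a positive multiple of $I_K$.

Now (6) holds with $\mathcal S=\mathbb R^K$ and $r_N=0$. The proof of (7) applies unchanged, because the expected objective does not depend on $s$. Finally,
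$$\hat\beta^\top W_i-(Y_i-\varepsilon_i)=(\hat\beta-\beta_N)^\top W_i+T^{-1/2}\beta_N^\top\xi_i .$$
Averaging the squares proves the theorem. ∎

### Proof of Theorem 5

**Lemma 3: Identification.** *Let $(\beta,Q,G)$ and $(\tilde\beta,\tilde Q,\tilde G)$ belong to $\bigcup_r\Theta_r$. Suppose they imply the same law of $x$ given $Y=y$ for all $y$ in the support of $\nu$. Suppose also that $Q$ has nonsingular covariance, $\beta^\top x$ has infinite support, and $G$ is neither Gaussian nor a point mass. Then the two parameters coincide.*

*Proof.* Let $\tilde k$ and $\tilde g$ correspond to $\tilde G$. Since $k$ and $\tilde k$ are positive, $Q$ and $\tilde Q$ have the same support. For $x$ in this support and $y$ in the support of $\nu$, the ratio
$$k(y-\beta^\top x)\big/\tilde k(y-\tilde\beta^\top x)$$
is a function of $x$ times a function of $y$.

By compactness, choose support points $x_l\to x_0$ with $\beta^\top x_l\ne\beta^\top x_0$. For any support point $x$, put
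$$u=\beta^\top(x-x_0),\qquad \tilde u=\tilde\beta^\top(x-x_0),\qquad g_0(z)=\tilde g\big(z+(\beta-\tilde\beta)^\top x_0\big).$$
The quotient of the ratios at $x$ and $x_0$ is constant on the support of $\nu$. By analyticity it is constant on $\mathbb R$. Taking logarithmic derivatives gives
$$g(z-u)-g(z)=g_0(z-\tilde u)-g_0(z)\qquad\text{for all }z. \tag{8}$$

Apply (8) at $x_l$, divide by $|(u_l,\tilde u_l)|$, and pass to a subsequence. In the limit, $g'$ and $g_0'$ are linearly dependent. Neither vanishes identically, since a probability density on $\mathbb R$ cannot have a constant logarithmic derivative. So $g'=\kappa g_0'$ for some $\kappa\ne0$, and (8) becomes
$$\kappa\,[g(z-u)-g(z)]=g(z-\tilde u)-g(z). \tag{9}$$

Suppose $\kappa\ne1$. The function $g$ grows at most linearly, so it is a tempered distribution. By (9), each point $\zeta$ in the support of its Fourier transform satisfies
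$$1-\kappa+\kappa e^{-\mathrm i\zeta u_l}=e^{-\mathrm i\zeta\tilde u_l}.$$
Taking squared moduli gives $\kappa(1-\kappa)(1-\cos\zeta u_l)=0$. Since $0\ne u_l\to0$, this forces $\zeta=0$. So $g$ is a polynomial, and by its growth it is affine. Then $k$ is Gaussian. Dividing characteristic functions shows that $G$ is Gaussian or a point mass, a contradiction.

Hence $\kappa=1$, and (9) gives $g(z-u)=g(z-\tilde u)$. The function $g$ cannot have a period $a\ne0$, because then $k(z+a)$ would be a constant multiple of $k(z)$, contradicting integrability. So $u=\tilde u$ at every support point. Nonsingularity of the covariance of $Q$ gives $\beta=\tilde\beta$.

It follows that $\tilde g-g$ is constant, so $\tilde k(z)\propto e^{az}k(z)$ for some $a$. Both densities have mean zero, which gives $\int z(e^{az}-1)k(z)\,dz=0$. The integrand has the sign of $a$, so $a=0$. Thus $G=\tilde G$, and equality of the conditional laws gives $Q=\tilde Q$. ∎

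*Part (a).* Here $\mu\ne0$, so $d\ge1$ with probability tending to one. Equation (6) holds in both factor models, because the construction of the measurements did not use exact pricing.

Let $\vartheta_N$ consist of $\beta_N$, the law of $A_N\lambda$ under $P$, and $G$. Let $\vartheta_0$ be its limit. With probability tending to one, $\vartheta_N$ lies in a fixed set $\Theta_{r_0}$.

The parameter $\vartheta_N$ gives the law of $W_i$ given $Y_i$ when $b$ is replaced by $b-r_N$. By (3), independence and boundedness of the summands, $\mathcal D_N(\vartheta_N)=O_p(N^{-1/2})$. So with probability tending to one, the estimator lies in $\Theta_{r_0}$ and has $\mathcal D_N\le N^{-1/4}$.

The set $\Theta_{r_0}$ is compact in the weak topology, since the variance bound preserves the zero mean. The function $c_\vartheta(\omega\mid y)$ is bounded and jointly continuous in $(\vartheta,\omega,y,s)$. Hence $\mathcal D_N$ converges uniformly on $\Theta_{r_0}$ to a continuous limit.

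By uniqueness of Fourier transforms, a zero of this limit implies the same law of $W$ given $Y=y$ as $\vartheta_0$, throughout the support of $\nu$. Dividing by the Gaussian characteristic function gives the same law of $x$. Lemma 3 shows that $\vartheta_0$ is the only zero, so the estimator converges to $\vartheta_0$.

Convolution with the normal density turns weak convergence into uniform convergence of $\check p$ and $\check p'$. The last assertion follows from Lemma 2(4).

*Part (b).* For Gaussian $G$, the law $P_{b,y}$ is an exponential family in $y$ with statistic $b^\top\lambda/(1+\tau^2)$. So (1) holds with $b/(1+\tau^2)$ in the exponent. Lemma 2 holds for every $G$. The proof of Theorem 1(a) therefore applies with this rescaled target.

*Part (c).* Put $\sigma^2=1+\tau^2$, $\tilde\sigma^2=1+\tilde\tau^2$ and $\tilde\mu=\mu\tilde\sigma^2/\sigma^2$. The published pairs $(Y_i,\lambda_i)$ are i.i.d. with law proportional to
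$$\pi(y)\exp\Big\{-\frac{y^2}{2\sigma^2}+\frac{y\,\mu^\top\lambda}{\sigma^2}-\frac{(\mu^\top\lambda)^2}{2\sigma^2}\Big\}\,dy\,P(d\lambda).$$
In the second model take $\tilde F_t=F_t+\tilde\mu-\mu$, together with
$$\tilde\pi(y)=\pi(y)\exp\Big\{\frac{y^2}{2\tilde\sigma^2}-\frac{y^2}{2\sigma^2}\Big\}\le1,$$
$$\tilde P(d\lambda)\propto\exp\Big\{\frac{(\tilde\mu^\top\lambda)^2}{2\tilde\sigma^2}-\frac{(\mu^\top\lambda)^2}{2\sigma^2}\Big\}P(d\lambda).$$
The published pairs have the same law in both models. The demeaned factors are unchanged, so the demeaned returns have the same law given these pairs. The $t$-statistics and the demeaned returns determine the panel. ∎
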